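\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}
\allowdisplaybreaks

\title{A M\"untz Theorem for Quotients with Two Sets of Exponents\\ via Two Layer Softmax Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax layer followed by a linear layer computes a quotient of two exponential sums, which a change of variable turns into a quotient of two M\"untz polynomials. M\"untz's theorem decides when such quotients are dense if the denominator is constant. Somorjai proved that they are always dense if the numerator and the denominator draw on one common unbounded sequence of exponents. A problem of Newman and Tur\'an from the 1970s asks for the condition when the numerator uses a set $\Lambda$ and the denominator uses another set $\Gamma$.

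We solve this problem. For arbitrary sets of real exponents, the quotients are dense in $C[a,b]$, $0<a<b$, if and only if $\Lambda$ is infinite and
\[
\sum_{\lambda\in\Lambda}\frac{1}{1+\dist(\lambda,\Gamma)}+\sum_{\gamma\in\Gamma}\frac{1}{1+\dist(\gamma,\Lambda)}=\infty .
\]
If the denominator must have nonnegative coefficients, as in a softmax unit, the criterion is the divergence of the first sum alone. For discrete sets of nonnegative exponents, density in $C[0,1]$ requires only one more condition, $\Lambda\cap\Gamma\neq\emptyset$. The main observation is that every obstruction to density is itself a two layer softmax model whose input is the exponent. The Hessian of its first layer has finite integral, and this integral bounds both sums.
\end{abstract}

\section{Introduction}

The softmax unit is a basic component of the attention mechanism in large language models. It exponentiates a list of linear functions of the input and divides by their sum. To study the unit in isolation, Deng, Li and Song \cite{dls23} introduced softmax regression. Li, Song, Wang and Yin \cite{lswy23} then made it the first layer of a two layer model.

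\begin{definition}[Two layer regression \cite{lswy23}]\label{def:source}
Given $A_1\in\R^{n\times d}$, $A_2\in\R^{m\times n}$, $b\in\R^m$ and an activation $h$, minimize $\frac12\|h(A_2f(x))-b\|_2^2$ over $x\in\R^d$, where
\begin{align*}
f(x):=\langle\exp(A_1x),{\bf 1}_n\rangle^{-1}\exp(A_1x).
\end{align*}
\end{definition}

Their analysis exploits the position of the softmax unit. The hidden vector $f(x)$ is a probability vector, and its derivatives are covariances, so the second layer can be controlled through the first. A regularizer with a large enough Hessian then dominates the remaining terms.

We relate this model to a question in approximation theory. For a scalar input $t$, each entry of $A_2f(t)$ is a quotient of two combinations of functions $e^{\lambda t}=x^\lambda$, where now $x=e^t$. We allow the two combinations to use different exponents.

\begin{definition}[M\"untz quotients]\label{def:quotients}
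Let $\Lambda,\Gamma\subset\R$ be nonempty. Let $M(\Lambda)$ be the real linear span of $\{x^\lambda:\lambda\in\Lambda\}$, and let $M^+(\Gamma)$ consist of the members of $M(\Gamma)$ with nonnegative coefficients.

For $0\le a<b$, let $\cR(\Lambda,\Gamma)$ be the set of $r\in C[a,b]$ such that $rQ=P$ on $(a,b]$ for some $P\in M(\Lambda)$ and some nonzero $Q\in M(\Gamma)$. Define $\cR^+(\Lambda,\Gamma)$ in the same way with $Q\in M^+(\Gamma)$.
\end{definition}

The following question goes back to Newman and is recorded in Tur\'an's collection of open problems \cite{t80}.

\begin{problem}[Newman, Tur\'an]\label{prob}
For which pairs of sequences $\Lambda,\Gamma$ is $\cR(\Lambda,\Gamma)$ dense in $C[0,1]$?
\end{problem}

\subsection{Our Motivations and Results}

Two cases of Problem~\ref{prob} are classical, and their answers look unrelated. Let $\Lambda$ be an increasing unbounded sequence that starts at $0$. If $\Gamma=\{0\}$, density holds exactly when $\sum_{\lambda>0}1/\lambda=\infty$ \cite{m14}. If $\Gamma=\Lambda$, density always holds \cite{s76}. We show that both are instances of one criterion, expressed by
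\begin{align*}
S(\Lambda,\Gamma):=\sum_{\lambda\in\Lambda}\frac{1}{1+\dist(\lambda,\Gamma)}.
\end{align*}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
On every interval $[a,b]$ with $a>0$:
\begin{itemize}
\item $\cR^+(\Lambda,\Gamma)$ is dense if and only if $S(\Lambda,\Gamma)=\infty$.
\item $\cR(\Lambda,\Gamma)$ is dense if and only if $\Lambda$ is infinite and $S(\Lambda,\Gamma)+S(\Gamma,\Lambda)=\infty$.
\end{itemize}
For nonnegative exponents with no finite accumulation point, the same holds on $[0,1]$ with the added condition $\Lambda\cap\Gamma\ne\emptyset$.
\end{theorem}

Here are three examples on $[0,1]$, with $0$ included in both sets. In none of them is $M(\Lambda)$ or $M(\Gamma)$ dense.
\begin{itemize}
\item For $\Lambda$ the even squares and $\Gamma$ the odd squares, already $\cR^+$ is dense.
\item For $\Lambda$ the even cubes and $\Gamma$ the odd cubes, not even $\cR$ is dense.
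\item For $\Lambda=\{4^k : k\ge1\}$ and $\Gamma=\{4^k+k^2+j:0\le j<k\}$, the class $\cR$ is dense and $\cR^+$ is not.
\end{itemize}

To prove density, we exchange the roles of inputs and weights. If some function cannot be approximated, duality produces a softmax layer followed by a bounded linear layer. Its input is the exponent, and its neurons are the points of the interval. This model vanishes on $\Lambda$ and stays away from zero on the large elements of $\Gamma$. We show that a zero at distance $D$ from $\Gamma$ uses up $\Omega(1/D)$ of the integral of the softmax Hessian, and that integral is finite.

For the converse, we build a regularizer whose Hessian has a bump of integral $O(1/D)$ at each such exponent. We compare the denominator with this regularizer at a point of contact, and find that the quotient must be nearly constant near that point. From \cite{lswy23} we take the model. We do not use their convergence theorem.

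\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} defines the model and the regularizer. Section~\ref{sec:grad} computes their derivatives. Section~\ref{sec:hess} gives the two Hessian estimates on which the paper rests. Section~\ref{sec:density} applies them to approximation. Section~\ref{sec:main} states and proves the main theorems, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\paragraph{M\"untz polynomials.}
For arbitrary real exponents and $a>0$, the space $M(\Lambda)$ is dense in $C[a,b]$ exactly when $\sum_\lambda 1/(1+|\lambda|)=\infty$; see \cite{be95,a07}. A standard proof of density combines the Hahn--Banach theorem with the Blaschke condition in a half-plane. Our Lemma~\ref{lem:zeros} is a local, weighted form of that argument. Annihilating measures with short support were used for the converse by Luxemburg and Korevaar \cite{lk71}. The compactness in Lemma~\ref{lem:equi} is known from the work of Clarkson and Erd\H{o}s \cite{ce43} and Borwein and Erd\'elyi \cite{be95}. We include a short proof.

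\paragraph{M\"untz quotients.}
The closest earlier work is Somorjai's \cite{s76}. His theorem for $\Gamma=\Lambda$ was extended to all infinite sets of nonnegative exponents by Bak and Newman \cite{bn78}, and to real exponents by Zhou \cite{z93}. Products behave differently: Borwein and Erd\'elyi \cite{be97} showed that products of two members of a non-dense M\"untz space are not dense. For quotients with unequal sets we know of only special cases, such as sequences that stay close together or have a lacunary union. To our knowledge, no necessary and sufficient condition has been given before, even for integer exponents.

\paragraph{Other tools.}
Rewriting $|P/Q-h|<\epsilon$ as a pair of linear inequalities is standard in rational approximation \cite{c66}. Comparing a series with a fixed convex majorant at a point of contact is the idea of the Wiman--Valiron method \cite{h74}. The covariance formulas for softmax derivatives are classical and appear in \cite{dls23,lswy23}. Part 3 of Lemma~\ref{lem:grad} is a form of the Cram\'er--Rao inequality.

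\section{Preliminary}\label{sec:prelim}

Section~\ref{sub:def} defines the two layer model, and Section~\ref{sub:reg} defines the regularizer.

\paragraph{Notations.}
Under $x=e^t$, the sets $M(\Lambda)$ and $M^+(\Gamma)$ become sets of exponential sums, which we denote by $E(\Lambda)$ and $E^+(\Gamma)$. Both are invariant under translation in $t$. We keep the names $\cR,\cR^+$ for the quotients on a compact $t$-interval $I$, whose length is $|I|$. We write $\|h\|$ for the supremum norm of a function and $\|\nu\|$ for the total variation of a measure. We set $\langle g,\nu\rangle:=\int g\,\d\nu$ and $\widehat\nu(z):=\int e^{zt}\,\d\nu(t)$. A sum of nonnegative terms over an arbitrary set is the supremum of its finite subsums. Throughout, $A:=1400$.

\subsection{Definition}\label{sub:def}

\begin{definition}[First layer]\label{def:f}
Let $\rho$ be a nonzero finite positive measure on $\R$ whose support has infimum $t_-\ge-\infty$ and supremum $t_+<\infty$. Let $U=(0,\infty)$. If $t_->-\infty$, we also allow $U=\R$. For $s\in U$, define a number $\Phi(s)$ and a probability measure $f(s)$ by
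\begin{align*}
\Phi(s):=\log\int e^{st}\,\d\rho(t),\qquad f(s):=e^{st-\Phi(s)}\,\d\rho(t).
\end{align*}
\end{definition}

\begin{definition}[Second layer]\label{def:G}
For a real Borel function $g$ with $|g|\le1$, let $G(s):=\langle g,f(s)\rangle$.
\end{definition}

When $\rho$ is the counting measure on the entries of $A_1\in\R^{n\times1}$ and $g$ is a row of $A_2$, this is an entry of $A_2f$ in Definition~\ref{def:source}.

\subsection{Regularization}\label{sub:reg}

We treat two settings together. In the \emph{softmax setting}, denominators lie in $E^+(\Gamma)$ and $\cP:=\Lambda$. In the \emph{general setting}, denominators lie in $E(\Gamma)$ and $\cP$ is the disjoint union of $\Lambda$ and $\Gamma$. We put $d_\lambda:=\dist(\lambda,\Gamma)$ for $\lambda\in\Lambda$ and $d_\gamma:=\dist(\gamma,\Lambda)$ for $\gamma\in\Gamma$.

\begin{definition}[Regularizer]\label{def:reg}
Let $I$ be a compact interval, let $R\ge0$, and let $D_p:=\max\{R,d_p\}$ for $p\in\cP$. We call $R$ \emph{admissible} if all $D_p$ are positive and
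\begin{align*}
8\pi A\sum_{p\in\cP}D_p^{-1}\le|I|.
\end{align*}
We call $p$ \emph{exceptional} if $d_p<R$. For admissible $R$, let $\Phi_{\reg}:\R\to\R$ satisfy
\begin{align*}
\Phi_{\reg}''(s)=\sum_{p\in\cP}\frac{8A}{(s-p)^2+D_p^2},\qquad \lim_{s\to-\infty}\Phi_{\reg}'(s)=\min I,
\end{align*}
and let $\Psi(t):=\sup_{s\in\R}\,(st-\Phi_{\reg}(s))$.
\end{definition}

For admissible $R$ the series converges uniformly, and only finitely many $p$ are exceptional.

\section{Gradient and Hessian}\label{sec:grad}

\subsection{The Two Layer Model}

\begin{lemma}\label{lem:grad}
Let $\Phi,f,G$ be as in Definitions~\ref{def:f} and~\ref{def:G}. For $s\in U$, we have
\begin{itemize}
\item Part 1. $\Phi'(s)=\langle t,f(s)\rangle\in[t_-,t_+]$.
\item Part 2. $\Phi''(s)=\langle(t-\Phi'(s))^2,f(s)\rangle\ge0$.
\item Part 3. $|G'(s)|\le\Phi''(s)^{1/2}$.
\item Part 4. As $s\to\infty$, $f(s)$ converges weakly to the point mass at $t_+$. If $U=\R$, it converges to the point mass at $t_-$ as $s\to-\infty$.
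\end{itemize}
\end{lemma}
\begin{proof}
Differentiating under the integral gives Part 1. The density of $f(s)$ has derivative $(t-\Phi'(s))e^{st-\Phi(s)}$ in $s$. This gives Part 2 and $G'(s)=\langle(t-\Phi'(s))g,f(s)\rangle$, so Part 3 follows from the Cauchy--Schwarz inequality. For $\kappa,s>0$, the mass that $f(s)$ puts below $t_+-2\kappa$ is at most $e^{-s\kappa}\rho(\R)/\rho([t_+-\kappa,t_+])$. This bound and its mirror image give Part 4.
\end{proof}

\subsection{The Regularizer}

\begin{lemma}\label{lem:psi}
Let $R$ be admissible and let $J:=\Phi_{\reg}'(\R)$. We have
\begin{itemize}
\item Part 1. $J$ is an open interval contained in $I$.
\item Part 2. $\Psi$ is $C^2$ on $J$. At $t=\Phi_{\reg}'(s)$ it satisfies $\Psi(t)=st-\Phi_{\reg}(s)$, $\Psi'(t)=s$ and $\Psi''(t)=1/\Phi_{\reg}''(s)$.
\item Part 3. $\Psi=\infty$ outside $J$, and $\Psi(t)\to\infty$ as $t$ approaches an endpoint of $J$.
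\end{itemize}
\end{lemma}
\begin{proof}
The function $\Phi_{\reg}''$ is continuous and positive, and its integral is $8\pi A\sum_pD_p^{-1}\le|I|$. This gives Part 1. Part 2 consists of the usual formulas for a Legendre transform.

Let $t\ge\sup J$. A single term of the series shows that $t-\Phi_{\reg}'(s)\ge1/s$ for all large $s$. Hence $st-\Phi_{\reg}(s)\to\infty$, and $\Psi(t)=\infty$. The case $t\le\inf J$ is symmetric. The limits follow because $\Psi$ is lower semicontinuous.
\end{proof}

\section{Hessian Properties}\label{sec:hess}

Section~\ref{sub:zeros} bounds the zeros of the model by the integral of its Hessian. Section~\ref{sub:contact} uses the Hessian of the regularizer to locate a point of contact.

\subsection{Hessian Controls the Zeros}\label{sub:zeros}

\begin{lemma}[Proved in Appendix~\ref{app:zeros}]\label{lem:zeros}
Assume the following:
\begin{itemize}
\item $\Phi$ and $G$ are as in Definitions~\ref{def:f} and~\ref{def:G}.
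\item $\eta\in(0,1]$ and $C_\eta:=1+4\eta^{-2}\log(2/\eta)$.
\item $B:=\{s\in U:|G(s)|\ge\eta\}$ contains a point $s_0$, and $Z:=\{s\in U:G(s)=0\}$.
\end{itemize}
Then we have
\begin{itemize}
\item Part 1. $\sum_{z\in Z,\,z>s_0}\dist(z,B)^{-1}\le2C_\eta(t_+-\Phi'(s_0))$.
\item Part 2. If $U=\R$, then $\sum_{z\in Z}\dist(z,B)^{-1}\le2C_\eta(t_+-t_-)$.
\end{itemize}
\end{lemma}

\subsection{Hessian Controls the Point of Contact}\label{sub:contact}

We first record that an exponential sum with no constant term is small at the origin if it grows slowly nearby. The constant does not depend on the number of exponents or on their spacing.

\begin{lemma}[Proved in Appendix~\ref{app:filter}]\label{lem:point}
Assume the following:
\begin{itemize}
\item $W\subset\R\setminus\{0\}$ is finite and nonempty, and $Y\in E(W)$.
\item For all $y\in[-A,A]^W$, we have $|Y(\sum_{w}y_w/|w|)|\le\exp(\|y\|_2^2/(2A))$.
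\end{itemize}
Then $|Y(0)|\le1/5$.
\end{lemma}

The regularizer supplies exactly this growth bound.

\begin{lemma}\label{lem:growth}
Assume the following:
\begin{itemize}
\item $R$ is admissible, $s\in\R$, and $t=\Phi_{\reg}'(s)$.
\item $V\subset\cP$ is finite, and $D_p\le2|p-s|$ for all $p\in V$.
\item $y\in[-A,A]^V$ and $\tau=\sum_{p\in V}y_p/|p-s|$.
\end{itemize}
Then $t+\tau\in J$ and $\Psi(t+\tau)-\Psi(t)-s\tau\le\|y\|_2^2/(2A)$.
\end{lemma}
\begin{proof}
For $p\in\cP$, define $\phi_p\ge0$ by $\phi_p(0)=\phi_p'(0)=0$ and $\phi_p''(z)=8A/((s+z-p)^2+D_p^2)$.

Let $p\in V$ and $w_p:=|p-s|>0$. On $[-w_p,w_p]$ we have $\phi_p''\ge A/w_p^2$. Therefore $\phi_p'(w_p)\ge A/w_p$ and $\phi_p'(-w_p)\le-A/w_p$. Since $|y_p|\le A$, the concave function $y_pz/w_p-\phi_p(z)$ attains its maximum over $\R$ in $[-w_p,w_p]$, where $\phi_p(z)\ge Az^2/(2w_p^2)$. Now
\begin{align*}
\Psi(t+\tau)-\Psi(t)-s\tau
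= & ~ \sup_z\Big(\tau z-\sum_{p\in\cP}\phi_p(z)\Big)\\
\le & ~ \sum_{p\in V}\sup_z\Big(\frac{y_pz}{w_p}-\phi_p(z)\Big)\\
\le & ~ \sum_{p\in V}\frac{y_p^2}{2A},
\end{align*}
where the first step uses Lemma~\ref{lem:psi} and $\sum_p\phi_p(z)=\Phi_{\reg}(s+z)-\Phi_{\reg}(s)-tz$, the second step uses $\phi_p\ge0$, and the last step maximizes a quadratic. In particular $\Psi(t+\tau)$ is finite, so $t+\tau\in J$.
\end{proof}

\begin{lemma}[Point of contact]\label{lem:contact}
In either setting of Section~\ref{sub:reg}, assume the following:
\begin{itemize}
\item $R$ is admissible.
\item $r=P/Q$ is a quotient of that setting, and $1/2\le r\le2$ on $I$.
\end{itemize}
Then $|Q|e^{-\Psi}$ attains a positive maximum over $J$ at some $t^*=\Phi_{\reg}'(s)$, and $|s-p|<R$ for some exceptional $p$.
\end{lemma}
\begin{proof}
The maximum exists by Part 3 of Lemma~\ref{lem:psi}. It is positive because $Q$ is analytic and nonzero. Multiply $P$ and $Q$ by a constant so that $Q(t^*)=1$. For $t^*+\tau\in J$ we then have
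\begin{align}\label{eq:majorant}
|P(t^*+\tau)|/2\le|Q(t^*+\tau)|\le\exp(\Psi(t^*+\tau)-\Psi(t^*)).
\end{align}
Suppose that $|s-p|\ge R$ for every exceptional $p$. We claim that
\begin{align}\label{eq:far}
D_p\le2|p-s|
\end{align}
holds for all $p\in\Lambda$, or else we are in the general setting and it holds for all $p\in\Gamma$. For exceptional $p$ it holds because $D_p=R$. So we consider only those $p$ with $D_p=d_p$.

{\bf General setting.} If $\dist(s,\Gamma)\le\dist(s,\Lambda)$, then $d_\lambda\le|\lambda-s|+\dist(s,\Gamma)\le2|\lambda-s|$ for all $\lambda\in\Lambda$. Otherwise the same argument applies to all $\gamma\in\Gamma$.

{\bf Softmax setting.} By Lemma~\ref{lem:grad}, $(\log Q)'(t^*)$ and $(\log Q)''(t^*)$ are the mean and the variance of a probability measure on $\Gamma$. As $\log Q-\Psi$ is maximal at $t^*$, the mean is $\Psi'(t^*)=s$. For every $\lambda\in\Lambda$,
\begin{align*}
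\dist(s,\Gamma)^2\le(\log Q)''(t^*)\le\frac{1}{\Phi_{\reg}''(s)}\le\frac{(|\lambda-s|+D_\lambda)^2}{9},
\end{align*}
where the first step holds because the measure lives on $\Gamma$, the second step is the second order condition at the maximum, and the last step keeps one term of $\Phi_{\reg}''$. If $D_\lambda=d_\lambda$, it follows that $D_\lambda\le|\lambda-s|+(|\lambda-s|+D_\lambda)/3$, which is Eq.~\eqref{eq:far}.

This proves the claim. If Eq.~\eqref{eq:far} holds on $\Lambda$, let $Y(\tau):=P(t^*+\tau)e^{-s\tau}/2$ and let $V$ be the set of exponents of $P$. Otherwise let $Y(\tau):=Q(t^*+\tau)e^{-s\tau}$ and let $V$ be the set of exponents of $Q$. By Eq.~\eqref{eq:majorant} and Lemma~\ref{lem:growth}, we may apply Lemma~\ref{lem:point} with $W=V-s$, and so $|Y(0)|\le1/5$. But $Y(0)$ equals $r(t^*)/2\ge1/4$ or $1$, a contradiction.
\end{proof}

\section{Approximation by Quotients}\label{sec:density}

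Section~\ref{sub:suff} shows that divergence implies density. Section~\ref{sub:nec} shows the converse.

\subsection{Divergent Sums}\label{sub:suff}

\begin{lemma}[Duality]\label{lem:dual}
Assume the following:
\begin{itemize}
\item Either $a>0$, or $a=0$ and the sets $\Lambda,\Gamma\subset[0,\infty)$ both contain $0$ and have no finite accumulation point. We read $x^0$ as $1$.
\item $\cQ$ is $M(\Gamma)$ or $M^+(\Gamma)$, $h\in C[a,b]$, and $\epsilon>0$.
\item No $P\in M(\Lambda)$ and $Q\in\cQ$ satisfy $|P-hQ|<\epsilon Q$ on $[a,b]$.
\end{itemize}
Then there are a nonzero finite positive measure $\mu$ on $[a,b]$ and a real Borel function $g$ with $|g|\le1$ such that
\begin{align}\label{eq:dual}
\int x^\lambda g\,\d\mu=0\quad(\lambda\in\Lambda),\qquad\int x^\gamma(\epsilon-hg)\,\d\mu\le0\quad(\gamma\in\Gamma).
\end{align}
If $\cQ=M(\Gamma)$, the inequalities are equalities.
\end{lemma}
\begin{proof}
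The pairs $(\epsilon Q+P-hQ,\ \epsilon Q-P+hQ)$ form a convex cone in $C[a,b]^2$. It misses the open convex cone of pairs of strictly positive functions. The Hahn--Banach and Riesz theorems give positive measures $\mu_1,\mu_2$, not both zero, with
\begin{align*}
\int(\epsilon Q+P-hQ)\,\d\mu_1+\int(\epsilon Q-P+hQ)\,\d\mu_2\le0
\end{align*}
for all $P\in M(\Lambda)$ and $Q\in\cQ$. Let $\mu:=\mu_1+\mu_2$ and $g:=\d(\mu_1-\mu_2)/\d\mu$. Now take $(P,Q)=(\pm x^\lambda,0)$ and $(0,x^\gamma)$. If $\cQ=M(\Gamma)$, also take $(0,-x^\gamma)$.
\end{proof}

\begin{lemma}\label{lem:suff}
Under the assumptions of Lemma~\ref{lem:dual}, we have
\begin{itemize}
\item Part 1. $S(\Lambda,\Gamma)<\infty$.
\item Part 2. If $\cQ=M(\Gamma)$ and $\Lambda$ is infinite, then also $S(\Gamma,\Lambda)<\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mu,g$ be given by Lemma~\ref{lem:dual}. There is a $\gamma\in\Gamma$ with $\int x^\gamma\,\d\mu>0$, namely any $\gamma$ if $a>0$, and $\gamma=0$ if $a=0$. So Eq.~\eqref{eq:dual} shows that $h\ne0$ and $g\mu\ne0$. If $a=0$, the equation for $\lambda=0$ shows that $g\mu$ is not concentrated at $x=0$.

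Let $\rho$ be the image of $\mu|_{\{x>0\}}$ under $t=\log x$. Let $U=\R$ if $a>0$, and $U=(0,\infty)$ if $a=0$. Regarding $g$ and $h$ as functions of $t$, put
\begin{align*}
G_1(s):=\langle g,f(s)\rangle,\qquad G_2(s):=\langle\epsilon-hg,f(s)\rangle.
\end{align*}
Then $G_1=0$ on $\Lambda\cap U$ and $G_2\le0$ on $\Gamma\cap U$. By Part 4 of Lemma~\ref{lem:grad}, $G_2(s)=\epsilon-h(t_\pm)G_1(s)+o(1)$ as $s\to\pm\infty$ in $U$. Hence there is $T>0$ with
\begin{align}\label{eq:separate}
G_2(s)+\|h\|\cdot|G_1(s)|\ge\epsilon/2\qquad\text{for all }s\in U\text{ with }|s|\ge T.
\end{align}

{\bf Proof of Part 1.} The measure $xg\mu$ is nonzero, so by the Weierstrass theorem $G_1(s_0)\ne0$ for some positive integer $s_0$. Apply Lemma~\ref{lem:zeros} to $G_1$ with $\eta:=\min\{|G_1(s_0)|,\ \epsilon/(2\|h\|)\}$. It gives
\begin{align*}
\sum_{\lambda\in\Lambda\cap U}\dist(\lambda,B)^{-1}<\infty.
\end{align*}
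Here we use its Part 2 if $a>0$. If $a=0$, we use its Part 1 and the fact that only finitely many $\lambda$ lie below $s_0$.

The set $B$ contains $s_0$. By Eq.~\eqref{eq:separate}, it also contains every $\gamma\in\Gamma$ with $|\gamma|\ge T$. Therefore
\begin{align*}
\dist(\lambda,B)\le\dist(\lambda,\Gamma)+T+|s_0|\le(1+T+|s_0|)(1+\dist(\lambda,\Gamma)).
\end{align*}
Since $\Lambda\setminus U$ has at most one element, $S(\Lambda,\Gamma)<\infty$.

{\bf Proof of Part 2.} Now $G_2=0$ on $\Gamma\cap U$. By Eq.~\eqref{eq:separate}, $G_2(\lambda)\ge\epsilon/2$ for every $\lambda\in\Lambda$ with $|\lambda|\ge T$. Such a $\lambda$ exists, because an infinite bounded set would contradict Part 1. We take it as $s_0$ and repeat the proof of Part 1 with $\Lambda$ and $\Gamma$ exchanged, using the function $G_2/(\epsilon+\|h\|)$ and $\eta:=\epsilon/(2\epsilon+2\|h\|)$.
\end{proof}

\subsection{Convergent Sums}\label{sub:nec}

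\begin{lemma}[Proved in Appendix~\ref{app:filter}]\label{lem:equi}
Let $\sum_{\lambda\in\Lambda}1/(1+|\lambda|)<\infty$ and $\ell>0$. Then the family $\{Y\in E(\Lambda):|Y|\le1\text{ on }[-\ell,\ell]\}$ is equicontinuous at $0$.
\end{lemma}

\begin{lemma}\label{lem:nec}
In either setting of Section~\ref{sub:reg}, assume that $\sum_{p\in\cP}1/(1+d_p)<\infty$. Let $I$ be a compact interval of positive length. Then there is $\delta>0$ such that every quotient $r$ of that setting satisfies
\begin{align*}
\max_{t\in I}\Big|r(t)-\frac54-\frac12\sin\frac{\pi t}{\delta}\Big|>\frac14.
\end{align*}
\end{lemma}
\begin{proof}
By dominated convergence, $\sum_p1/\max\{R,d_p\}\to0$ as $R\to\infty$. Fix an admissible $R$. The numbers $s$ within distance $R$ of an exceptional exponent form a bounded set, so $\Phi_{\reg}'$ maps them into a compact set $J_0\subset J$. Choose $\ell>0$ and $K<\infty$ such that, for every $t^*\in J_0$, the interval $[t^*-\ell,t^*+\ell]$ lies in $J$ and $\Psi\le\Psi(t^*)+\log K$ on it.

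Let $r=P/Q$ satisfy $1/2\le r\le2$ on $I$. Lemma~\ref{lem:contact} gives $t^*\in J_0$ such that, after scaling,
\begin{align*}
Q(t^*)=1,\qquad|Q|\le K\ \text{ and }\ |P|\le2K\ \text{ on }[t^*-\ell,t^*+\ell].
\end{align*}
For a fixed $\gamma_0\in\Gamma$ we have $d_\lambda\le|\lambda|+|\gamma_0|$. Thus $\sum_\lambda1/(1+|\lambda|)<\infty$, and Lemma~\ref{lem:equi} applies to $P(t^*+\cdot)/(2K)$. In the general setting it applies to $Q(t^*+\cdot)/K$ for the same reason. In the softmax setting $Q$ is convex and positive, so it is $(2K/\ell)$-Lipschitz within distance $\ell/2$ of $t^*$.

Hence there is $\delta\in(0,\ell)$, independent of $r$, such that $|P(t)-P(t^*)|\le0.01$ and $|Q(t)-1|\le0.01$ for $|t-t^*|\le\delta$. For those $t$,
\begin{align*}
|r(t)-r(t^*)|\le(0.01+2\cdot0.01)/0.99<1/20.
\end{align*}
A quotient within $1/4$ of $\frac54+\frac12\sin(\pi t/\delta)$ would lie in $[1/2,2]$. It would also vary by at least $1/2$ on every subinterval of $I$ of length $2\delta$, which we have just excluded.
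\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}[Main result]\label{thm:main}
Let $\Lambda,\Gamma\subset\R$ be nonempty, and let $0<a<b$. Then we have
\begin{itemize}
\item Part 1. $\cR^+(\Lambda,\Gamma)$ is dense in $C[a,b]$ if and only if $S(\Lambda,\Gamma)=\infty$.
\item Part 2. $\cR(\Lambda,\Gamma)$ is dense in $C[a,b]$ if and only if $\Lambda$ is infinite and $S(\Lambda,\Gamma)+S(\Gamma,\Lambda)=\infty$.
\item Part 3. Suppose that $\Lambda,\Gamma\subset[0,\infty)$ have no finite accumulation point. Then each of the two classes is dense in $C[0,1]$ if and only if it is dense in $C[a,b]$ and $\Lambda\cap\Gamma\neq\emptyset$.
\end{itemize}
Whenever density holds, the denominators can be taken positive at all positive points of the interval.
\end{theorem}
\begin{proof}
{\bf Proof of Parts 1 and 2.} We combine the lemmas as follows.
\begin{itemize}
\item If the stated condition holds, then by Lemma~\ref{lem:suff} the inequality $|P-hQ|<\epsilon Q$ has a solution for all $h$ and $\epsilon$. A solution has $Q>0$ and $\|P/Q-h\|<\epsilon$.
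\item If the sum in Part 1 or Part 2 is finite, density fails by Lemma~\ref{lem:nec} with $I=[\log a,\log b]$, in the softmax or the general setting respectively.
\item If $\Lambda$ is finite, Rolle's theorem shows that a nonzero $P$, and hence a nonzero $r$, has fewer than $|\Lambda|$ positive zeros. So a function with $|\Lambda|$ sign changes cannot be approximated.
\end{itemize}

{\bf Proof of Part 3.} Density on $[0,1]$ implies density on $[1/2,1]$, and hence on $[a,b]$ by Parts 1 and 2. If $\Lambda\cap\Gamma=\emptyset$, the lowest exponents of a nonzero $P$ and of $Q$ differ. Then $|P/Q|$ tends to $0$ or $\infty$ at $0$, so every $r\in\cR(\Lambda,\Gamma)$ vanishes there, and density fails.

Conversely, let $\kappa\in\Lambda\cap\Gamma$. Delete the finitely many exponents below $\kappa$ and subtract $\kappa$ from the others. This creates no new quotients. It changes each remaining distance $d_p$ by at most $\kappa$, so the conditions in Parts 1 and 2 are unaffected. Both sets now contain $0$, and we apply Lemma~\ref{lem:suff} on $[0,1]$ as in the first item above.
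\end{proof}

The same estimates give a version for finite sets, sharp up to an absolute constant.

\begin{theorem}[Quantitative version]\label{thm:finite}
Assume the following:
\begin{itemize}
\item $\Lambda,\Gamma\subset\R$ are finite, nonempty and disjoint, and $I$ is a compact interval of positive length.
\item $\sigma:=\sum_{\lambda\in\Lambda}\dist(\lambda,\Gamma)^{-1}+\sum_{\gamma\in\Gamma}\dist(\gamma,\Lambda)^{-1}$.
\end{itemize}
If $|I|\le\sigma/200$, then some $P\in E(\Lambda)$ and $Q\in E(\Gamma)$ satisfy $1/2\le P/Q\le2$ on $I$. If $|I|\ge36000\,\sigma$, then none do.
\end{theorem}
\begin{proof}
Suppose that no such pair exists. Apply Lemma~\ref{lem:dual} on $e^I$ with $h=1$, $\epsilon=1/2$ and $\cQ=M(\Gamma)$. In the variable $t$, it gives a model with $\rho$ supported in $I$, $G=0$ on $\Lambda$, and $G=1/2$ on $\Gamma$. We apply Part 2 of Lemma~\ref{lem:zeros} to $g$ with $\eta=1/2$, and to $(1-2g)/3$ with $\eta=1/3$. This yields $\sigma\le2(C_{1/2}+C_{1/3})|I|<200|I|$.

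If $|I|\ge36000\,\sigma\ge8\pi A\sigma$, then $R=0$ is admissible in the general setting. No exponent is exceptional, so Lemma~\ref{lem:contact} rules out every pair.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined when quotients with two prescribed sets of exponents are dense. In M\"untz's series, the size of an exponent has to be replaced by its distance to the other set. With softmax denominators only the numerator's exponents are counted, and with arbitrary denominators both sets are. The link in both directions is a convex function of the exponent whose Hessian integrates to at most the length of the interval. Our proof of density is by duality and gives no rate of approximation. On $[0,1]$, it leaves aside exponents with finite accumulation points.

\appendix

\paragraph{Roadmap.}
Appendix~\ref{app:zeros} proves Lemma~\ref{lem:zeros}. Appendix~\ref{app:filter} proves Lemmas~\ref{lem:point} and~\ref{lem:equi}.

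\section{Hessian Controls the Zeros}\label{app:zeros}

\subsection{Step 1: One Gap}

\begin{lemma}\label{lem:gap}
In the notation of Lemma~\ref{lem:zeros}, let $u<v$ lie in $U$, and let $\Delta:=\Phi'(v)-\Phi'(u)$. We have
\begin{itemize}
\item Part 1. If $u\in B$, then $\sum_{z\in Z\cap(u,(u+v)/2]}(z-u)^{-1}\le C_\eta\Delta$.
\item Part 2. If $v\in B$, then $\sum_{z\in Z\cap[(u+v)/2,v)}(v-z)^{-1}\le C_\eta\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Let $L:=v-u$. Take finitely many zeros $u+w_1<\dots<u+w_n$ with $0<w_k\le L/2$. By continuity there is $\delta\in(0,w_1)$ with $|G(u+\delta)|=\eta/2$. Then
\begin{align}\label{eq:delta}
\frac\eta2\le\int_u^{u+\delta}|G'(s)|\,\d s\le\int_u^{u+\delta}\Phi''(s)^{1/2}\,\d s\le(\delta\Delta)^{1/2},
\end{align}
where the first step uses $|G(u)|\ge\eta$, the second step is Part 3 of Lemma~\ref{lem:grad}, and the last step is the Cauchy--Schwarz inequality.

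Consider the holomorphic function
\begin{align*}
F(w):=e^{-\Phi(u)-\Phi'(v)w}\int g(t)e^{(u+w)t}\,\d\rho(t),\qquad 0\le\operatorname{Re}w\le L.
\end{align*}
For $\xi\in[0,L]$, convexity gives $\Phi'(u)\xi\le\Phi(u+\xi)-\Phi(u)\le\Phi'(v)\xi$. The upper bound shows that $|F|\le1$, and the lower bound shows that $|F(\delta)|\ge(\eta/2)e^{-\Delta\delta}$. Also $F(w_k)=0$ for all $k$.

The map $m(w):=w/(L-w)$ sends the disc with diameter $[0,L]$ onto the right half-plane. Therefore
\begin{align*}
\frac\eta2e^{-\Delta\delta}
\le & ~ \prod_{k=1}^n\frac{m(w_k)-m(\delta)}{m(w_k)+m(\delta)}\\
\le & ~ \exp\Big(-2\sum_{k=1}^n\frac{m(\delta)}{m(w_k)}\Big)\\
\le & ~ \exp\Big(-\delta\sum_{k=1}^n\frac1{w_k}\Big),
\end{align*}
where the first step bounds $F\circ m^{-1}$ by the Blaschke product of these zeros, the second step uses $(1-y)/(1+y)\le e^{-2y}$ for $y\in[0,1]$, and the last step uses $(L-w_k)/(L-\delta)\ge1/2$.

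Thus $\sum_k1/w_k\le\Delta+\delta^{-1}\log(2/\eta)$. By Eq.~\eqref{eq:delta}, $\delta^{-1}\le4\Delta/\eta^2$, and Part 1 follows.

{\bf Proof of Part 2.} The argument above used the model only for inputs with real part in $[u,v]$. It therefore applies after replacing $(s,t)$ by $(-s,-t)$.
\end{proof}

\subsection{Step 2: Summing over the Gaps}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
The set $[s_0,\infty)\setminus B$ is a disjoint union of open intervals $(u,v)$, where $u\in B$ and either $v\in B$ or $v=\infty$. For $z\in(u,v)$ we have $\dist(z,B)=\min\{z-u,v-z\}$.

If $v<\infty$, the zeros in $(u,v)$ contribute at most $2C_\eta(\Phi'(v)-\Phi'(u))$ by Lemma~\ref{lem:gap}. If $v=\infty$, we apply Part 1 of that lemma to $[u,v']$ and let $v'\to\infty$. The contribution is then at most $C_\eta(t_+-\Phi'(u))$. Since $\Phi'$ is nondecreasing and at most $t_+$, the increments add up to at most $t_+-\Phi'(s_0)$. This proves Part 1.

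If $U=\R$, reflection bounds the contribution of the zeros below $s_0$ by $2C_\eta(\Phi'(s_0)-t_-)$. Adding the two bounds proves Part 2.
\end{proof}

\section{Exponential Sums of Slow Growth}\label{app:filter}

\subsection{Step 1: One Scale}

\begin{lemma}\label{lem:filter}
Let $D>0$, let $W\subset[D,\infty)$ have $K\ge1$ elements, and let $N\ge1$ be an integer. Then there is a finitely supported signed measure $\nu$ on $[0,2(K+N)/D]$ with $\widehat\nu=1$ on $W$ and $\|\nu\|\le e^{K-N}$.
\end{lemma}
\begin{proof}
For $w\in W$ let $\zeta_w:=e^{2w/D}\ge e^2$, and put $\Pi(\zeta):=\prod_{w}(1-\zeta/\zeta_w)$. For $|\zeta|<e^2$, write $1/\Pi(\zeta)=\sum_{i\ge0}c_i\zeta^i$, where all $c_i\ge0$. Let
\begin{align*}
q(\zeta):=1-\Pi(\zeta)\sum_{i<N}c_i\zeta^i=\Pi(\zeta)\sum_{i\ge N}c_i\zeta^i.
\end{align*}
The first expression shows that $q=\sum_iq_i\zeta^i$ is a polynomial of degree less than $K+N$ with $q(\zeta_w)=1$. From the second expression,
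\begin{align*}
\sum_i|q_i|\le(1+e^{-2})^K\sum_{i\ge N}c_i\le(1+e^{-2})^K\frac{e^{-N}}{\Pi(e)}\le e^{K-N},
\end{align*}
where the first step uses that the $\ell_1$ norm of coefficients is submultiplicative, the second step uses $c_i\le c_ie^{i-N}$ for $i\ge N$, and the last step uses $\Pi(e)\ge(1-e^{-1})^K$ and $(1+e^{-2})/(1-e^{-1})<e$. Let $\nu$ put mass $q_i$ at $2i/D$.
\end{proof}

\subsection{Step 2: All Scales}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Let $w_0\in W$ have the least absolute value, and let $m:=|w_0|$. Split $W$ into the nonempty groups
\begin{align*}
W_j:=\{w\in W:2^km\le\pm w<2^{k+1}m\},\qquad j=(k,\pm),\quad k\ge0.
\end{align*}
Write $k_j:=k$ and $K_j:=|W_j|$. Apply Lemma~\ref{lem:filter}, or its reflection, with $D=2^{k_j}m$ and $N=2K_j+k_j+4$. We obtain measures $\nu_j$ with $\widehat\nu_j=1$ on $W_j$ and $\|\nu_j\|\le e^{-K_j-k_j-4}$, supported in
\begin{align*}
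|\tau|\le\frac{6K_j+2(k_j+4)}{2^{k_j}m}\le\sum_{w\in W_j}\frac{12}{|w|}+\frac{2(k_j+4)}{2^{k_j}m}.
\end{align*}
For a nonempty set $H$ of groups, let $\nu_H$ be the convolution of the $\nu_j$ with $j\in H$. The product $\prod_j(1-\widehat\nu_j)$ vanishes on $W$. Expanding it gives
\begin{align}\label{eq:expand}
Y(0)=\sum_{H\ne\emptyset}(-1)^{|H|+1}\langle Y,\nu_H\rangle.
\end{align}

Let $W_H:=\bigcup_{j\in H}W_j$. Since $\sum_{k\ge0}(k+4)2^{-k}=10$, and each $k$ occurs at most twice, every $\tau$ in the support of $\nu_H$ satisfies $|\tau|\le\sum_{w\in W_H}12/|w|+40/|w_0|$. So we can write $\tau=\sum_wy_w/|w|$ with $|y_{w_0}|\le52$, with $|y_w|\le12$ on $W_H\setminus\{w_0\}$, and with $y_w=0$ elsewhere. As $2A=2800>52^2$, the assumption on $Y$ gives $|Y(\tau)|\le\exp(1+\sum_{j\in H}K_j)$. Hence
\begin{align*}
|Y(0)|
\le & ~ e\sum_{H\ne\emptyset}\prod_{j\in H}e^{-k_j-4}\\
= & ~ e\Big(\prod_j(1+e^{-k_j-4})-1\Big)\\
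\le & ~ e\Big(\exp\Big(\frac{2e^{-4}}{1-e^{-1}}\Big)-1\Big)<\frac15,
\end{align*}
where the first step uses Eq.~\eqref{eq:expand} and $\|\nu_H\|\le\prod_{j\in H}\|\nu_j\|$, the second step collects the terms, and the third step uses $1+y\le e^y$.
\end{proof}

\subsection{Step 3: Equicontinuity}

\begin{proof}[Proof of Lemma~\ref{lem:equi}]
Fix an integer $k\ge1$. Choose $\Lambda'\subset\Lambda\setminus\{0\}$ such that $\Lambda\setminus\Lambda'$ is finite and $\theta:=A\sum_{\lambda\in\Lambda'}1/|\lambda|\le\ell/(2k)$. For $Y\in E(\Lambda')$ and $t\in\R$, Lemma~\ref{lem:point} gives $|Y(t)|\le\frac15\max_{|\tau|\le\theta}|Y(t+\tau)|$. Iterating $k$ times gives $|Y(0)|\le5^{-k}\max_{[-\ell/2,\ell/2]}|Y|$. By the Hahn--Banach theorem there is a measure $\nu$ on $[-\ell/2,\ell/2]$ with $\|\nu\|\le5^{-k}$ and $\widehat\nu=1$ on $\Lambda'$.

Now let $Y\in E(\Lambda)$ satisfy $|Y|\le1$ on $[-\ell,\ell]$. The function
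\begin{align*}
Y_0(t):=Y(t)-\int Y(t+\tau)\,\d\nu(\tau)
\end{align*}
lies in the finite dimensional space $E(\Lambda\setminus\Lambda')$. On $[-\ell/2,\ell/2]$ it satisfies $|Y_0|\le2$ and $|Y-Y_0|\le5^{-k}$. A bounded subset of a finite dimensional space of continuous functions is equicontinuous. Since $k$ is arbitrary, the lemma follows.
\end{proof}

\begin{thebibliography}{LSWY23}

\bibitem[Alm07]{a07} J.~M. Almira. M\"untz type theorems I. \emph{Surveys in Approximation Theory}, 3:152--194, 2007.

\bibitem[BE95]{be95} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem[BE97]{be97} P.~Borwein and T.~Erd\'elyi. Generalizations of M\"untz's theorem via a Remez-type inequality for M\"untz spaces. \emph{J. Amer. Math. Soc.}, 10:327--349, 1997.

\bibitem[BN78]{bn78} J.~Bak and D.~J. Newman. Rational combinations of $x^{\lambda_k}$, $\lambda_k\ge0$ are always dense in $C[0,1]$. \emph{J. Approx. Theory}, 23:155--157, 1978.

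\bibitem[CE43]{ce43} J.~A. Clarkson and P.~Erd\H{o}s. Approximation by polynomials. \emph{Duke Math. J.}, 10:5--11, 1943.

\bibitem[Che66]{c66} E.~W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.

\bibitem[DLS23]{dls23} Y.~Deng, Z.~Li, and Z.~Song. Attention scheme inspired softmax regression. arXiv:2304.10411, 2023.

\bibitem[Hay74]{h74} W.~K. Hayman. The local growth of power series: a survey of the Wiman--Valiron method. \emph{Canad. Math. Bull.}, 17:317--358, 1974.

\bibitem[LK71]{lk71} W.~A.~J. Luxemburg and J.~Korevaar. Entire functions and M\"untz--Sz\'asz type approximation. \emph{Trans. Amer. Math. Soc.}, 157:23--37, 1971.

\bibitem[LSWY23]{lswy23} Z.~Li, Z.~Song, Z.~Wang, and J.~Yin. Local convergence of approximate Newton method for two layer nonlinear regression. arXiv preprint, November 2023.

\bibitem[M\"un14]{m14} Ch.~H. M\"untz. \"Uber den Approximationssatz von Weierstrass. In \emph{H.~A. Schwarz's Festschrift}, pages 303--312. Berlin, 1914.

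\bibitem[Som76]{s76} G.~Somorjai. A M\"untz-type problem for rational approximation. \emph{Acta Math. Acad. Sci. Hungar.}, 27:197--199, 1976.

\bibitem[Tur80]{t80} P.~Tur\'an. On some open problems of approximation theory. \emph{J. Approx. Theory}, 29:23--85, 1980.

\bibitem[Zho93]{z93} S.~P. Zhou. On M\"untz rational approximation. \emph{Constr. Approx.}, 9:435--444, 1993.

\end{thebibliography}

\end{document}
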